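\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nq}[1]{\|#1\|_Q}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\conv}{conv}

\title{Subexponential Network Models for Uniformly Concave\\ Multiobjective Integer Programs in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network model represents a multiobjective problem by a layered graph whose nondominated path weights form the Pareto frontier. Its dominated paths need not correspond to solutions. This paper shows that such paths can reduce the size of a model from exponential to subexponential. We consider integer programs with a fixed number of variables, $m$ linear constraints with $L$-bit coefficients, and any number of polynomial objectives of fixed degree. Each objective is either affine, or concave with a Hessian that is within a constant factor of a multiple of one common $L$-bit matrix. Integer mean--variance problems in fixed dimension are a special case. When the number of layers is free, every such problem has a network model with $m^{O(1)}2^{O(\sqrt L)}$ arcs. The order $\sqrt L$ is optimal already for maximizing $(x,-x^2)$, where a model without dominated paths needs $2^L$ arcs. We also determine the trade-off between layers and size, show that exponential size can be necessary without concavity or without the common matrix, and find the optimal exponent for approximating smooth, strongly concave frontiers with a fixed number of objectives.
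\end{abstract}

\section{Introduction}

A \textit{network model} of a multiobjective discrete optimization problem (MODO) is a layered graph with vector weights that has the same Pareto frontier as the problem. \citet{BBCC} introduced these models and stressed two features. They accommodate nonlinear objectives, and, unlike exact decision diagrams, they may contain paths that represent no feasible solution. The main obstacle to their use is size, which is exponential in general.

The two features have not been combined. Bergman et al.\ handle a nonlinear objective by storing its argument in the state of a dynamic program, and their reduction operations never create a new path weight. For the objectives $(x,-x^2)$ and a single $L$-bit integer $x$, every model obtained in this way has at least $2^L$ arcs. Compression appears hopeless here, since no two pairs of frontier points have the same sum. This paper asks whether a model can nevertheless become smaller by \emph{adding} paths, and by how much.

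\textit{Contributions.} Our main result, Theorem~\ref{thm:main}, gives valid networks of size $m^{O(1)}2^{O(\sqrt L)}$ for integer programs with a fixed number of variables, $m$ linear constraints, $L$-bit data, and \emph{uniformly concave} polynomial objectives of fixed degree (Definition~\ref{def:uc}). The class includes one arbitrary concave quadratic together with any number of linear objectives. The size does not depend on the number of objectives. A path of our network generates the digits of a solution many times and stores only one short vector. Concavity penalizes any disagreement between the repetitions, so the network never has to compare them.

Our second contribution shows that this result is sharp (Theorem~\ref{thm:lower}). The order $\sqrt L$ cannot be improved, and neither can the trade-off we obtain between the number of layers and the size. One convex quadratic objective can force exponential size. So can two concave quadratics in two variables, if their Hessians are not comparable.

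Finally, we consider approximation. For a fixed number $K$ of objectives, a strongly concave frontier with $\alpha\ge3$ continuous derivatives is represented within $\varepsilon$ by $\varepsilon^{-(K-1)/\alpha-o(1)}$ arcs, and this exponent is optimal (Theorem~\ref{thm:approx}). An explicit list needs on the order of $\varepsilon^{-(K-1)}$ points.

These results concern the existence of small representations. They do not shorten the time needed to list a frontier, which may itself have $2^L$ points.

After a review of related work in \S\ref{sec:lit}, \S\ref{sec:modo} and \S\ref{sec:nm} define the problems and the models. \S\ref{sec:constr} gives the construction, \S\ref{sec:lower} the lower bounds, and \S\ref{sec:approx} the approximation result. \S\ref{sec:concl} concludes. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Literature Review}\label{sec:lit}

Later work on network models reduces their size by choosing the variable order \citep{PK} or by deleting nodes heuristically \citep{PKB}. In both cases all paths remain feasible solutions. For \emph{linear} objectives in fixed dimension, \citet{DHK} encode the Pareto frontier by a short rational generating function.

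The closest results come from parametric shortest paths. \citet{Gus} showed that the convex hull of the path weights of a biobjective network of size $s$ has $s^{O(\log s)}$ vertices. \citet{Car} showed that this is attained. \citet{MS} gave a construction with weights of $O(\log^3 s)$ bits, and \citet{GR} made it planar. These constructions recursively concatenate a few copies of a slightly wider graph, and we adopt that architecture. They produce many vertices, but they neither place them at prescribed points nor make the other paths dominated. Validity requires both. Our bound of $2^{\Omega(\sqrt L)}$ is Gusfield's argument.

Several other tools are borrowed. Reusing an occupied register and cancelling its contents is an idea of \citet{BC}, combined with interpolation by \citet{CM}. Grouping integer points by the magnitudes of their slacks goes back to \citet{HL}. We use Ruzsa's covering argument \citep[see][]{TV}, and Lemma~\ref{lem:sidon} is a version of an argument of \citet{Sch}.

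Explicit approximate Pareto sets were studied by \citet{PY}, and their convex variant by \citet{DY}. Our lower bound for approximation is an entropy count in the manner of \citet{KT}. The passage from squaring to smooth functions parallels the work of \citet{Yar} on neural networks, which, unlike network models, can compose functions.

\section{Multiobjective Discrete Optimization Problems}\label{sec:modo}

We write $[a]=\{1,\dots,a\}$ and compare vectors componentwise. The problems we study are
\[
\max\{f(x)=(f_1(x),\dots,f_K(x)) : x\in\X\},\qquad \X=P\cap\Z^n\ne\emptyset,
\]
where $P=\{x:Ax\le b\}$ is a polytope given by $m$ inequalities. A vector $y$ \emph{dominates} $y'$ if $y\ge y'$ and $y\ne y'$. The \emph{Pareto frontier} is the set of nondominated points of $f(\X)$. For a positive semidefinite matrix $Q$, let $\nq v=(v^\top Qv)^{1/2}$.

\begin{definition}\label{def:uc}
The objectives are \emph{$\kappa$-uniformly concave} with respect to $Q$ if, for each $k$, either $f_k$ is affine or there is $\mu_k>0$ with
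\[
\mu_kQ\preceq-\nabla^2f_k(x)\preceq\kappa\mu_kQ\qquad\text{for all }x\in P .
\]
\end{definition}

The matrix $Q$ may be singular or badly conditioned. A problem with the objective $-x^\top Qx$ and any number of linear objectives has $\kappa=1$. Strongly concave objectives with bounded condition numbers satisfy the definition with $Q=I$.

\begin{example}\label{ex:par}
Our running example is $\max\{(x,-x^2):x\in\{0,\dots,N-1\}\}$ with $N=2^L$. All $N$ images are nondominated. \hfill$\square$
\end{example}

\section{Network Models}\label{sec:nm}

A \emph{network model} is a layered acyclic multidigraph with one root, one terminal, and a weight in $\R^K$ on each arc. Arcs join consecutive layers. Unless stated otherwise, a path $p$ runs from the root to the terminal, and its weight $w(p)$ is the sum of its arc weights. The network is \emph{valid} if its nondominated path weights form the Pareto frontier. Its \emph{size} is the number of arcs, and its \emph{depth} is the number of arcs on a path.

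\citet{BBCC} use one layer of arcs per variable. For integer variables that number depends on the encoding, so we treat depth as a parameter and bound it explicitly.

A sufficient condition for validity is the following:
\begin{equation}\label{eq:valid}
\text{each path has $w(p)\le f(x)$ for some $x\in\X$, and each $f(x)$, $x\in\X$, is a path weight.}
\end{equation}
We combine networks \emph{in parallel} by padding them to equal depth with arcs of weight zero and identifying their roots and their terminals. This preserves validity under unions of feasible sets. Concatenation preserves validity under Minkowski sums of images.

\section{Network Model Construction}\label{sec:constr}

\begin{theorem}\label{thm:main}
Fix $n$, $d$ and $\kappa$. Suppose that $A$, $b$ and $Q$ have integer entries of absolute value at most $2^L$, and that $f_1,\dots,f_K$ are real polynomials of degree at most $d$ that are $\kappa$-uniformly concave with respect to $Q$. For every integer $h$ with $1\le h\le\sqrt L$, there is a valid network model of depth $2^{O(h)}$ and size $m^{O(1)}2^{O(L/h)}$. In particular, there is one of size $m^{O(1)}2^{O(\sqrt L)}$.
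\end{theorem}

In this section, all constants depend only on $n$, $d$ and $\kappa$. We assume $d\ge2$ and put
\[
C=3n^3,\qquad M=(d+1)^n,\qquad R=4M .
\]
The constant $\Gamma$ is an integer, chosen large enough for the estimates below.

\subsection{Digit Systems}

We first treat sets of points that have a positional expansion with well-separated scales.

\begin{definition}
A \emph{digit system} with $h$ levels consists of positive integers $W_0,\dots,W_h$, positive reals $t_0,\dots,t_h$, and, for each $\ell\in[h]$, a number $n_\ell\in\{0,\dots,n\}$ and an integer $n\times n$ matrix $V_\ell$ whose last $n-n_\ell$ columns vanish. We require:
\begin{itemize}
\item[(D1)] $W_{\ell-1}=(d+2)W_\ell$ and $t_{\ell-1}=\Gamma W_\ell t_\ell$;
\item[(D2)] $t_\ell\ninf j\le\nq{V_\ell j}\le Ct_\ell\ninf j$ for all $j\in\R^{n_\ell}\times\{0\}$;
\item[(D3)] all entries of $V_\ell$ are divisible by $\rho=(d+1)!\,R^h$.
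\end{itemize}
\end{definition}

Let $I_\ell=\{i\in\Z^n:\ninf i\le W_\ell\}$. The \emph{digits} of level $\ell$ form the set $J_\ell=I_\ell\cap(\Z^{n_\ell}\times\{0\})$. Define
\[
S_0=\{0\},\qquad S_\ell=S_{\ell-1}+V_\ell J_\ell,\qquad
\Omega=\Big\{\sum_{\ell\in[h]}V_\ell v_\ell: v_\ell\in\R^n,\ \ninf{v_\ell}\le2^hW_0\Big\}.
\]
If two digit strings first differ at level $u$, the points they represent are at $Q$-distance at least $t_u-\sum_{v>u}2CW_vt_v\ge t_u(1-4C/\Gamma)$. Hence
\begin{equation}\label{eq:sep}
\text{distinct strings in $J_1\times\dots\times J_\ell$ give points at $Q$-distance at least $t_\ell/2$.}
\end{equation}

\begin{example}
In Example~\ref{ex:par}, write $x=y+tj$, where $j$ is the last digit. The square of $x$ contains the product $yj$. A dynamic program would store $j$ while it generates $y$, and recursively it would store every digit.

We keep one register instead. Suppose that it holds $i$. Generate $y-2ti$ and its square, add $j$ to the register, and then generate $y+2t(i+j)$ and its square. Each of these two calls needs only the current value of the register. The two numbers average to $x$, and their squares average to $x^2+t^2(2i+j)^2$. The surplus does not involve $y$, so the arc that adds $j$ can subtract it. If the calls choose different values of $y$, convexity of the square adds a larger penalty. A second pair of calls removes $j$ from the register. \hfill$\square$
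\end{example}

\subsection{Reusing a Register}

For degrees above two, the surplus depends on $y$ and must be passed to the recursive calls. The next lemma does this. For $r\in[d+1]^n$, let $D_r$ be the diagonal matrix with diagonal $r$.

\begin{lemma}\label{lem:interp}
There is a constant $C_1\ge1$ with the following property. Every polynomial $F(y,i,j)$ of degree at most $d$, where $y,i,j\in\R^n$, can be written as
\[
F(y,i,j)=\frac1M\sum_{r\in[d+1]^n}F_r(y,\,i+D_rj)
\]
with polynomials $F_r$ of degree at most $d$ such that, for every $y$ and every $W>0$,
\[
\max_{\ninf v\le(d+2)W}|F_r(y,v)|\le C_1\max_{\ninf i,\ninf j\le W}|F(y,i,j)| .
\]
\end{lemma}

\begin{proof}
For scalars $i,j$ and $e\le d$, the powers $(i+rj)^e$ with $r\in[d+1]$ span the forms of degree $e$, by Vandermonde's determinant. Each monomial $\prod_ci_c^{a_c}j_c^{b_c}$ of degree at most $d$ is therefore a fixed linear combination of the products $\prod_c(i_c+r_cj_c)^{a_c+b_c}$. This defines linear maps $F\mapsto F_r$ that treat $y$ as a parameter and preserve the degree in the other variables. For $W=1$ the bound holds because all norms on a finite-dimensional space are equivalent. Scaling gives it for every $W$.
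\end{proof}

Put $\theta=1/(64M)$, $\delta=\theta/(3C_1)$ and $\eta=\delta/(3CW_0)^2$. A polynomial $\varphi$ of degree at most $d$ is \emph{nearly quadratic} if $\varphi=q+g$, where $q$ is a quadratic form and
\[
\nq v^2\le q(v)\le\kappa\nq v^2,\qquad |v^\top\nabla^2g(x)v|\le\eta\nq v^2\qquad(v\in\R^n,\ x\in\Omega).
\]

\begin{proposition}\label{prop:core}
For every digit system there is a layered graph of depth at most $2R^h$, with at most $(2W_0+1)^{2n}$ arcs per layer, whose arcs carry \emph{displacements} $\xi\in\Z^n$ and which has the following properties.
\begin{enumerate}
\item Every path $p$ has total displacement $\xi(p)\in\Omega$, and each $x\in S_h$ has a designated path $p_x$ with $\xi(p_x)=x$.
\item For every nearly quadratic $\varphi$ there are real arc costs $c$ such that $c(p)\ge\varphi(\xi(p))$ for all paths, with equality for the designated paths.
\end{enumerate}
\end{proposition}

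\begin{proof}
Call $c(p)-\varphi(\xi(p))$ the \emph{excess} of $p$. We have $\nabla^2\varphi\succeq Q$ on the convex set $\Omega$. Thus any points $z_1,\dots,z_T\in\Omega$ with mean $\bar z$ satisfy
\begin{equation}\label{eq:jensen}
\frac1T\sum_u\varphi(z_u)-\varphi(\bar z)\ \ge\ \frac1{2T}\sum_u\nq{z_u-\bar z}^2\ \ge\ \frac1{4T}\max_{u,v}\nq{z_u-z_v}^2 .
\end{equation}

\smallskip\noindent\emph{The induction hypothesis.}
We build layered graphs $G_\ell(\gamma,\psi)$, $0\le\ell\le h$, whose entry nodes and exit nodes are each indexed by $I_\ell$. The parameters are a matrix $\gamma$ and a polynomial $\psi(x,i)$ of degree at most $d$, subject to two conditions:
\begin{itemize}
\item[(P1)] $\nq{\gamma v}\le t_\ell\ninf v/(2d+2)$ for all $v$, and $\gamma=\sum_{u>\ell}V_uE_u$ for diagonal matrices $E_u$ whose entries are multiples of $1/(d+1)!$ of absolute value at most $2^{h-\ell}$;
\item[(P2)] $|\psi|\le\delta t_\ell^2$ on $\conv(S_\ell)\times\conv(I_\ell)$.
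\end{itemize}
Certain entry--exit paths will be called \emph{clean}, and each clean path will have a \emph{value} in $S_\ell$. We prove:
\begin{itemize}
\item[(G1)] A clean path of value $x$ enters and exits at the same index $i$. It has displacement $x+\gamma i$ and excess $\psi(x,i)$. Every pair $(x,i)\in S_\ell\times I_\ell$ occurs.
\item[(G2)] Every other entry--exit path has excess at least $\theta t_\ell^2$.
\end{itemize}

The graph $G_0(\gamma,\psi)$ has one arc from $i$ to $i$ for each $i\in I_0$, with displacement $\gamma i$ and cost $\varphi(\gamma i)+\psi(0,i)$. All its paths are clean, with value $0$. Their displacements lie in $\Omega$ by (P1).

\smallskip\noindent\emph{Parameters of the recursive calls.}
Let $\ell\ge1$. For $r\in[d+1]^n$, put
\[
\gamma_r^+=2V_\ell D_r^{-1},\qquad\gamma_r^-=2\gamma-\gamma_r^+,\qquad
\Delta_r(i,j)=\tfrac12\big(\gamma_r^+(i+D_rj)-\gamma_r^-i\big).
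\]
Then $\nq{\gamma_r^\pm v}\le3Ct_\ell\ninf v$, so both matrices satisfy (P1) at level $\ell-1$ if $\Gamma$ is large. Moreover,
\begin{equation}\label{eq:beta}
\nq{\gamma_r^\pm v}\le\beta:=3CW_{\ell-1}t_\ell=3C(d+2)\,t_{\ell-1}/\Gamma\qquad\text{for }v\in\conv(I_{\ell-1}).
\end{equation}
Let $y\in\conv(S_{\ell-1})$ and $i,j\in\conv(I_\ell)$, and put $z=y+V_\ell j+\gamma i$. By (D1), $i+D_rj\in\conv(I_{\ell-1})$, so $\nq{\Delta_r}\le\beta$. The points
\[
y+\gamma_r^-i=z-\Delta_r,\qquad y+\gamma_r^+(i+D_rj)=z+\Delta_r
\]
lie in $\Omega$. The parallelogram law for $q$ gives
\begin{equation}\label{eq:par}
\tfrac12\big(\varphi(z-\Delta_r)+\varphi(z+\Delta_r)\big)-q(\Delta_r)=\varphi(z)+e_r(y,i,j),
\end{equation}
where $e_r=\frac12\big(g(z-\Delta_r)+g(z+\Delta_r)\big)-g(z)$. This is a polynomial of degree at most $d$, and $|e_r|\le\eta\beta^2\le\delta t_\ell^2$. Apply Lemma~\ref{lem:interp} to
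\[
F(y,i,j)=\psi(y+V_\ell j,\,i)-\frac1M\sum_re_r(y,i,j).
\]
Since $|F|\le2\delta t_\ell^2$ in the stated range, we obtain $|F_r|\le2C_1\delta t_\ell^2$ on $\conv(S_{\ell-1})\times\conv(I_{\ell-1})$. Hence $2F_r$ satisfies (P2) at level $\ell-1$ if $\Gamma^2\ge4C_1$. Define
\[
G_r^-=G_{\ell-1}(\gamma_r^-,0),\qquad G_r^+=G_{\ell-1}(\gamma_r^+,2F_r).
\]

\smallskip\noindent\emph{The graph.}
For each $r$ in turn, we concatenate two \emph{stages}:
\begin{itemize}
\item a copy of $G_r^-$, a layer of arcs from $i$ to $i+D_rj$, and a copy of $G_r^+$;
\item a copy of $G_r^+$, a layer of arcs from $i+D_rj$ to $i$, and a copy of $G_r^-$.
\end{itemize}
Each middle layer has one arc for every \emph{label} $(i,j)\in I_\ell\times J_\ell$. That arc has displacement $0$ and cost $-q(\Delta_r(i,j))/(2M)$. The displacements and costs in the $R$ copies are divided by $R$. Consecutive stages are joined by identifying nodes with equal indices. Of the first entry nodes and the last exit nodes, we keep those in $I_\ell$. This defines $G_\ell(\gamma,\psi)$.

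When we speak of the displacement or excess of a subpath in a copy, we mean its value before the division. The displacement of a path is the mean of the displacements of its $R$ subpaths, so it lies in $\Omega$. A path is clean if all its subpaths are clean with one value $y$ and all its labels equal one pair $(i,j)$. Its value is then $y+V_\ell j$. By induction, every pair in $S_\ell\times I_\ell$ occurs. We distinguish two cases.

\smallskip\noindent\emph{Case 1: all subpaths are clean and have the same value $y$.}
Consider a stage with label $(i,j)$. By \eqref{eq:par}, its displacement and cost, multiplied by $2M$, are
\[
z=y+V_\ell j+\gamma i\qquad\text{and}\qquad\varphi(z)+e_r(y,i,j)+F_r(y,i+D_rj).
\]
The displacement and cost of the path are the means of these quantities over the $2M$ stages. If all labels agree, the definition of $F$ shows that the excess is $\psi(y+V_\ell j,i)$. This proves (G1).

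Otherwise two consecutive stages have labels $(i,j)\ne(i',j')$. The subpaths between their middle layers are clean and preserve the index. So either $i=i'$, or $i+D_rj=i'+D_rj'$. In both situations $j\ne j'$ and $\ninf{i-i'}\le(d+1)\ninf{j-j'}$. By (D2) and (P1), the corresponding points satisfy $\nq{z-z'}\ge t_\ell/2$. Now \eqref{eq:jensen} with $T=2M$ bounds the excess from below by
\[
\frac{t_\ell^2}{32M}-(1+2C_1)\delta t_\ell^2\ \ge\ \theta t_\ell^2 .
\]

\smallskip\noindent\emph{Case 2: some subpath is not clean, or two clean subpaths have different values.}
Every subpath has excess at least $-4C_1\delta t_\ell^2$, and the middle layers together cost at least $-\kappa\beta^2$. A subpath that is not clean contributes at least $\theta t_{\ell-1}^2/R$ to the excess of the path. If two clean subpaths have different values, then \eqref{eq:sep} and \eqref{eq:beta} place their displacements at distance at least $t_{\ell-1}/2-2\beta\ge t_{\ell-1}/4$. In that event \eqref{eq:jensen} contributes at least $t_{\ell-1}^2/(64R)$. Either way, the excess is at least
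\[
\theta t_{\ell-1}^2/R-\kappa\beta^2-4C_1\delta t_\ell^2 .
\]
Both $\beta$ and $t_\ell$ are $O(t_{\ell-1}/\Gamma)$, so this is at least $\theta t_\ell^2$ for a large constant $\Gamma$. This proves (G2).

\smallskip\noindent\emph{Conclusion.}
Take $G_h(0,0)$ with entry $0$ as root and exit $0$ as terminal. The graph, its displacements and its clean paths do not depend on $\varphi$. Its depth satisfies $H_0=1$ and $H_\ell=RH_{\ell-1}+R/2$, so it is at most $2R^h$. Every nonzero arc displacement has the form $R^{-h}\gamma i$, which is integral by (P1) and (D3).
\end{proof}

\subsection{Covering the Feasible Set}

A digit system omits a constant fraction of the points at each level. The next proposition shows that few translates make up for this, even in a thin ellipsoid that is badly aligned with $Q$ and with the lattice.

\begin{proposition}\label{prop:cover}
Let $1\le h\le\sqrt L$ and $1\le D\le2^{O(L)}$. Let $E\subseteq\R^n$ be a full-dimensional ellipsoid centred at the origin on which $\ninf v\le D$ and $\nq v\le D$. There exist a digit system with $W_h=\lceil(2D)^{1/h}\rceil$, a set $T\subseteq\Z^n$, and sets $Z_1,\dots,Z_h\subseteq\Z^n\cap\ker Q$ containing $0$, such that $T$ and each $Z_u$ have $2^{O(L/h)}$ elements and
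\[
E\cap\Z^n\subseteq T+S_h+Z_1+\dots+Z_h,\qquad T+\Omega+Z_1+\dots+Z_h\subseteq2E .
\]
\end{proposition}

To prove Theorem~\ref{thm:main}, we cover $\X$ by ellipsoids inside $P$ on which every nonlinear objective is, after scaling, nearly quadratic. Propositions~\ref{prop:core} and~\ref{prop:cover} then yield \eqref{eq:valid}. The details are in \S\ref{pf:cover} and \S\ref{pf:main}.

For separable problems on a box, neither a fixed dimension nor uniformity is needed.

\begin{corollary}
Fix $d$. Let $\X=\{0,\dots,2^L-1\}^n$ and $f_k(x)=\sum_jf_{kj}(x_j)$, where each $f_{kj}$ is a polynomial of degree at most $d$ that is concave on $[0,2^L-1]$. For all $n$ and $K$, there is a valid network model of size $nK\,2^{O(\sqrt L)}$, with constants depending only on $d$.
\end{corollary}

\begin{proof}
By concatenation it suffices to treat one variable. For each complex root $\zeta$ of each nonzero $f_k''$, cut the interval at the points $\operatorname{Re}\zeta\pm2^u$, $u=0,1,\dots$. This gives $O(KL)$ pieces. A piece within distance one of some $\operatorname{Re}\zeta$ has at most three integers, which get one path each. On any other piece, each $|x-\zeta|$ varies by a factor of at most two. The objectives are therefore $2^d$-uniformly concave there. Apply Theorem~\ref{thm:main} to each piece and combine the networks in parallel.
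\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $N=2^L\ge2$, and consider a network model of size $s$ and depth $H$.
\begin{itemize}
\item[(a)] If it is valid for Example~\ref{ex:par}, then $(2s)^{1+\lceil\log_2H\rceil}\ge N$. In particular, $s\ge2^{\Omega(\sqrt L)}$.
\item[(b)] If it is valid for Example~\ref{ex:par} and has no dominated path, then $s\ge N$.
\item[(c)] If it is valid for $\X=\{0,\dots,N-1\}$ and $f=(\sigma,-\sigma)$, where $\sigma(x)=x+2Nx^2$, then $s\ge N$.
\item[(d)] If it is valid for $\X=\{0,\dots,N-1\}^2$ and $f=(\sigma_1,-\sigma_1^2,\sigma_2,-\sigma_2^2)$, where $\sigma_1=Nx_1+x_2$ and $\sigma_2=Nx_2+x_1$, then $s\ge(N/20)^{2/3}$.
\end{itemize}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} for every $h$: depth $2^{O(h)}$ forces size $2^{\Omega(L/h)}$. Part (c) shows that concavity cannot be dropped. Part (d) shows that concavity alone is not enough. The proof is in \S\ref{pf:lower}.

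\begin{example}
The minimum size of a valid network for Example~\ref{ex:par} is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Restriction & Minimum size\\ \hline
no dominated paths & $2^L$\\
depth $L$, one layer per binary digit & $2^{\Theta(L/\log L)}$\\
none & $2^{\Theta(\sqrt L)}$\\ \hline
\end{tabular}
\end{center}
The weight shifts, node merges and arc removals of \citet{BBCC} create no new path weights. When applied to an exact recursive formulation of this problem, they cannot improve on the first row. \hfill$\square$
\end{example}

In Example~\ref{ex:par}, all the corrections $\psi$ vanish. The arc weights are then multiples of $1/(2R^h)$ of magnitude $2^{O(L)}$. This gives parametric shortest path instances of size $s$ with $s^{\Omega(\log s)}$ breakpoints and integer weights of $O(\log^2s)$ bits, compared with $O(\log^3s)$ bits in \citet{MS}. The order $\log^2s$ is optimal, because $b$-bit weights allow only $O(s2^b)$ different slopes.

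\section{Approximating Smooth Frontiers}\label{sec:approx}

Fix integers $K\ge2$ and $\alpha\ge3$. A \emph{$C^\alpha$ frontier} is the graph of a function $\Phi\in C^\alpha([0,1]^{K-1})$ whose first partial derivatives are negative and whose Hessian is negative definite. A network is \emph{$\varepsilon$-valid} for it if two conditions hold. Every path has $w(p)\le y+\varepsilon\mathbf1$ for some frontier point $y$, and every frontier point $y$ has a path with $w(p)\ge y-\varepsilon\mathbf1$.

\begin{theorem}\label{thm:approx}
The following hold for all sufficiently small $\varepsilon>0$.
\begin{itemize}
\item[(a)] Every $C^\alpha$ frontier has an $\varepsilon$-valid network of size $\varepsilon^{-(K-1)/\alpha}\,2^{O(\sqrt{\log(1/\varepsilon)})}$. The constants depend only on $K$, $\alpha$, an upper bound on the $C^\alpha$ norm of $\Phi$, and a positive lower bound on the eigenvalues of $-\nabla^2\Phi$.
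\item[(b)] Some $C^\alpha$ frontier, for which these two bounds are independent of $\varepsilon$, requires size $\Omega\big(\varepsilon^{-(K-1)/\alpha}/\log(1/\varepsilon)\big)$.
\end{itemize}
\end{theorem}

In particular, if $\Phi$ is infinitely differentiable, size $\varepsilon^{-o(1)}$ suffices for every fixed $K$. The proof is in \S\ref{pf:approx}.

\section{Conclusion}\label{sec:concl}

For uniformly concave polynomial objectives of fixed degree in fixed dimension, the worst-case size of a valid network model grows as $2^{\Theta(\sqrt L)}$ with the bit length. Dominated paths are indispensable for this bound, so the freedom that separates network models from exact decision diagrams can be worth an exponential factor.

Theorem~\ref{thm:main} is an existence statement with large constants. The graph of Proposition~\ref{prop:core} is explicit, but the translates in Proposition~\ref{prop:cover} come from a maximal packing, and we have not bounded the time needed to find them. It also remains open which families of concave objectives outside Definition~\ref{def:uc} admit subexponential models.

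\begin{thebibliography}{99}\small
\bibitem[Ben-Or and Cleve(1992)]{BC} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21:54--58, 1992.
\bibitem[Bergman et al.(2018)]{BBCC} D. Bergman, M. Bodur, C. Cardonha, and A. A. Cire. Network models for multiobjective discrete optimization. arXiv:1802.08637, 2018.
\bibitem[Carstensen(1983)]{Car} P. J. Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.
\bibitem[Cook and Mertz(2024)]{CM} J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{STOC}, 2024.
\bibitem[De Loera et al.(2009)]{DHK} J. A. De Loera, R. Hemmecke, and M. K\"oppe. Pareto optima of multicriteria integer linear programs. \emph{INFORMS J. Comput.}, 21:39--48, 2009.
\bibitem[Diakonikolas and Yannakakis(2008)]{DY} I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In \emph{SODA}, 2008.
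\bibitem[Gajjar and Radhakrishnan(2019)]{GR} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019.
\bibitem[Gusfield(1980)]{Gus} D. Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.
\bibitem[Hayes and Larman(1983)]{HL} A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. \emph{Discrete Appl. Math.}, 6:135--138, 1983.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
\bibitem[Mulmuley and Shah(2001)]{MS} K. Mulmuley and P. Shah. A lower bound for the shortest path problem. \emph{J. Comput. Syst. Sci.}, 63:253--267, 2001.
\bibitem[Papadimitriou and Yannakakis(2000)]{PY} C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
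\bibitem[Patel and Khalil(2023)]{PK} R. Patel and E. B. Khalil. LEO: Learning efficient orderings for multiobjective binary decision diagrams. arXiv:2307.03171, 2023.
\bibitem[Patel et al.(2024)]{PKB} R. Patel, E. B. Khalil, and D. Bergman. Heuristic multiobjective discrete optimization using restricted decision diagrams. arXiv:2403.02482, 2024.
\bibitem[Schnorr(1976)]{Sch} C. P. Schnorr. A lower bound on the number of additions in monotone computations. \emph{Theoret. Comput. Sci.}, 2:305--315, 1976.
\bibitem[Tao and Vu(2006)]{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[Yarotsky(2017)]{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{pf:cover}

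If $B$ is a convex body symmetric about the origin and $a\ge1$, then $aB$ is covered by $(4a+1)^n$ translates of $B/2$. Taking differences within each translate gives
\begin{equation}\label{eq:doubling}
|aB\cap\Z^n|\le(4a+1)^n\,|B\cap\Z^n| .
\end{equation}

\noindent\emph{Scales.}
Set $t_h=\rho/2$, and define the other $W_\ell$ and $t_\ell$ by (D1). Put $\tau_\ell=t_\ell/\rho$, so that $\tau_h=1/2$ and $\tau_0\ge D$. Let $\Lambda=8h\rho C2^hW_0$. Since $h\le L/h$, both $W_0$ and $\Lambda$ are $2^{O(L/h)}$. Define
\[
B=E/\Lambda,\quad B_\ell=\{v\in B:\nq v\le\tau_\ell\},\quad N_\ell=|B_\ell\cap\Z^n|,\quad U_\ell=\operatorname{span}(B_\ell\cap\Z^n).
\]
Then $B_0=B$. As $Q$ is integral, $B_h\cap\Z^n$ is contained in $\ker Q$.

The nested subspaces $U_\ell$ take at most $n+1$ values. In each, fix a basis that is orthonormal for the norm with unit ball $B$ and orthogonal for $Q$. Call level $\ell$ \emph{regular} if $U_\ell=U_{\ell-1}$ and no vector $u$ of the basis of this subspace has $\tau_\ell<\nq u<\tau_{\ell-1}$. At most $n+n(n+1)$ levels are not regular. For those, put $n_\ell=0$ and $V_\ell=0$. By \eqref{eq:doubling}, they satisfy $N_{\ell-1}\le2^{O(L/h)}N_\ell$.

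\smallskip\noindent\emph{Regular levels.}
Order the basis so that $\nq{u_c}\ge\tau_{\ell-1}$ for $c\le n_\ell$ and $\nq{u_c}\le\tau_\ell$ for $c>n_\ell$. This defines $n_\ell$. Put $u_c'=\tau_\ell u_c/\nq{u_c}$ for $c\le n_\ell$, and $u_c'=u_c$ otherwise. All $u_c'$ lie in $B_\ell$.

In the basis $(u_c')$, a point of $B_{\ell-1}\cap\Z^n$ has its first $n_\ell$ coordinates bounded by $\Gamma W_\ell$ in absolute value, and the others bounded by $1$. Cut this box into $O(W_\ell^{n_\ell})$ cells of side $1/n$. Differences within a cell lie in $B_\ell$. Hence
\[
N_{\ell-1}\le O(W_\ell^{n_\ell})\,N_\ell .
\]

The set $B_\ell$ contains a basis of $U_\ell$ made of integer vectors. By rounding coordinates in that basis, choose integer vectors $v_c\in(n^2+1)u_c'+nB_\ell$ for $c\le n_\ell$. Then $\sum_cj_cv_c\in C\ninf jB_\ell$, and
\[
\Big\|\sum_cj_cv_c\Big\|_Q\ge(n^2+1)\tau_\ell\|j\|_2-n^2\tau_\ell\ninf j\ge\tau_\ell\ninf j .
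\]
Thus $V_\ell=\rho\,(v_1,\dots,v_{n_\ell},0,\dots,0)$ satisfies (D2) and (D3). Also $\Omega\subseteq h\rho C2^hW_0B=E/8$.

\smallskip\noindent\emph{Translates.}
Let $S^+\subseteq S_h$ consist of the points whose digits are nonnegative, and let $Y=S^++(B_h\cap\Z^n)$. Then $Y\subseteq E$. By \eqref{eq:sep}, all these sums are distinct. Multiplying the bounds for the individual levels and using \eqref{eq:doubling}, we obtain
\[
|Y|=N_h\prod_\ell(W_\ell+1)^{n_\ell}\ \ge\ 2^{-O(L/h)}N_0\ \ge\ 2^{-O(L/h)}\,|2E\cap\Z^n| .
\]
Choose a maximal set $T\subseteq E\cap\Z^n$ for which the sets $x+Y$, $x\in T$, are disjoint. They lie in $2E$, so $|T|\le2^{O(L/h)}$. By maximality,
\[
E\cap\Z^n\subseteq T+Y-Y\subseteq T+S_h+(2B\cap\Z^n\cap\ker Q).
\]

\smallskip\noindent\emph{The kernel.}
Let $X_u=2W_h^{-u}B\cap\Z^n\cap\ker Q$ for $0\le u\le h$. Then $X_h=\{0\}$, since its points have $\ninf v\le1/\Lambda$. Let $Z_u$ be a maximal subset of $X_{u-1}$ that contains $0$ and has no nonzero difference in $X_u$. A volume comparison gives $|Z_u|\le(2W_h+1)^n$, and maximality gives $X_{u-1}\subseteq Z_u+X_u$. Therefore
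\[
X_0\subseteq Z_1+\dots+Z_h\subseteq4B\subseteq E/2 .
\]
Both inclusions of the proposition follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\noindent\emph{Reduction to interior points.}
The polytope has $m^{O(1)}$ faces, and we treat the integer points in the relative interior of each face separately. A vertex needs at most one path. For any other face containing an integer point, use the Hermite normal form to parametrize the integer points of its affine hull by $\Z^{n'}$, with $n'\le n$. The substitution preserves degrees and uniform concavity. The transformed $A$, $b$ and $Q$ are integral and have $O(L)$-bit entries. Discard the inequalities that are tight on the entire face.

We may thus assume that $P$ is full-dimensional and that only its interior integer points need to be covered. At such a point, every slack $s_j(x)=b_j-a_j^\top x$ lies between $1$ and $2^{O(L)}$. Choose $D=2^{O(L)}$ to bound $\ninf v$ and $\nq v$ on $P-P$. This fixes $W_0$ and $\eta$, with $1/\eta=2^{O(L/h)}$.

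\smallskip\noindent\emph{Ellipsoids.}
Let $\lambda=\eta/(4d^2\kappa)$. Group the interior integer points by the numbers $\lfloor\log_{1+\lambda/m}s_j(x)\rfloor$. These numbers are constant on the cells of an arrangement of $O(m^2L/\lambda)$ hyperplanes. Hence there are $m^{O(1)}2^{O(L/h)}$ groups. From each group choose a point $z$, and put
\[
E=\Big\{v:\sum_j\big(a_j^\top v/s_j(z)\big)^2\le\lambda^2\Big\}.
\]
The group lies in $z+E$, and $z+E/\lambda\subseteq P$.

For an objective that is not affine, let $\varphi_k=-(2/\mu_k)f_k$, so that $2Q\preceq\nabla^2\varphi_k\preceq2\kappa Q$ on $P$. Let $x\in z+2E$ and $v\in\R^n$. The polynomial $u\mapsto v^\top\nabla^2\varphi_k(z+u(x-z))v$ has degree at most $d$, and it is bounded by $2\kappa\nq v^2$ for $|u|\le1/(2\lambda)$. Markov's inequality states that a polynomial of degree at most $d$ bounded by $b$ on $[-a,a]$ has derivative bounded by $d^2b/a$ there. It gives
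\begin{equation}\label{eq:markov}
\big|v^\top\big(\nabla^2\varphi_k(x)-\nabla^2\varphi_k(z)\big)v\big|\le4d^2\kappa\lambda\nq v^2=\eta\nq v^2 .
\end{equation}

\smallskip\noindent\emph{The network.}
Apply Proposition~\ref{prop:cover} to $E$. For each $x_0\in z+T$, concatenate three parts: one arc of displacement $x_0$, the graph of Proposition~\ref{prop:core}, and $h$ layers of parallel arcs whose displacements are the elements of $Z_1,\dots,Z_h$.

If $f_k$ is affine, the first arc gets weight $f_k(x_0)$ in coordinate $k$. Every other arc gets the linear part of $f_k$ applied to its displacement.

Otherwise, \eqref{eq:markov} and $x_0+\Omega\subseteq z+2E$ show that $\varphi_k(x_0+\cdot)$ is nearly quadratic, with $q(v)=\frac12v^\top\nabla^2\varphi_k(z)v$. The first arc gets weight $0$. The arcs of the second part get $-\mu_k/2$ times their costs. An arc of the third part with displacement $v$ gets $\nabla f_k(z)^\top v$. For $v\in\ker Q$, Definition~\ref{def:uc} implies $\nabla^2f_k\,v=0$ on $P$, so $\nabla f_k(x)^\top v$ is constant on $P$. The third part therefore records the change in $f_k$ exactly.

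Every path has an integer displacement $x\in z+2E\subseteq P$ and weight at most $f(x)$. The designated paths are the same for all objectives. Hence every integer point $x\in z+E$ has, for some $x_0$, a path of weight exactly $f(x)$. The parallel combination over all faces, groups and points $x_0$ satisfies \eqref{eq:valid}. It has depth $2^{O(h)}$ and size $m^{O(1)}2^{O(L/h)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We may assume that every node lies on a path from the root to the terminal.

\smallskip\noindent\emph{Part (a).}
For two nodes at most $2^e$ layers apart, consider the maximum of $\lambda w_1+w_2$ over the paths between them. Let $\nu_e$ be the largest number of linear pieces of such a function of $\lambda$. Then $\nu_0\le s$. Splitting at a middle layer, which has at most $s$ nodes, gives $\nu_{e+1}\le2s\nu_e$. For the root and the terminal, validity makes the function equal to $\max_{x\in\X}(\lambda x-x^2)$ for $\lambda\ge0$. This has $N$ pieces. The last assertion follows from $H\le s$.

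\begin{lemma}\label{lem:sidon}
Let $S$ be the set of path weights of a network, with $|S|\ge2$. Suppose that $y_1+y_2=y_3+y_4$ in $S$ implies $\{y_1,y_2\}=\{y_3,y_4\}$. Then the network has at least $|S|$ arcs.
\end{lemma}

\begin{proof}
If a node had prefix weights $a\ne a'$ and suffix weights $b\ne b'$, then $(a+b)+(a'+b')=(a+b')+(a'+b)$ would contradict the hypothesis. On any path, take the last node that has a unique prefix weight. It is not the terminal, and the next node has a unique suffix weight. So the arc between these two nodes determines the weight of the path.
\end{proof}

\noindent\emph{Parts (b) and (c).}
The sum and the sum of squares of two numbers determine the pair, so Lemma~\ref{lem:sidon} gives (b).

In (c), all $N$ images are nondominated. Every path has $w_1+w_2\le0$, with equality exactly when its weight is a frontier point. Keep the arcs on paths with equality. These are longest paths for $w_1+w_2$, so every path of the remaining network also has equality. The number $\sigma(x)+\sigma(x')$ determines $x+x'$ by reduction modulo $2N$, and hence also $x^2+x'^2$. Lemma~\ref{lem:sidon} applies.

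\smallskip\noindent\emph{Part (d).}
Both $\sigma_1$ and $\sigma_2$ are nonnegative and injective on $\X$. Thus either pair of coordinates of $f$ already makes the images of distinct points incomparable. Choose a path $p_x$ of weight $f(x)$ for every $x$. At each node $u$, divide the points whose paths visit $u$ into \emph{classes} according to the weight of the prefix ending at $u$.

We claim that each class is consecutive in the order of $\sigma_1$ among these points. Suppose that $\sigma_1(x)<\sigma_1(x')<\sigma_1(x'')$, that all three paths visit $u$, and that $x$ and $x''$ are in one class. By validity, $p_x$ maximizes $2\lambda w_1+w_2$ at $\lambda=\sigma_1(x)$. Its prefix is therefore optimal among the paths from the root to $u$, and likewise for $x'$ and $x''$. The optimal prefix value is convex in $\lambda$, so it is affine between $\sigma_1(x)$ and $\sigma_1(x'')$. It follows that the prefixes of $p_x$ and $p_{x'}$ agree in the first two coordinates.

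Exchange these two prefixes. The first two coordinates of both paths stay the same. By validity, the new weights are then at most $f(x)$ and $f(x')$, respectively. Their sum is unchanged, so equality holds, and the prefixes have equal weights. This proves the claim. The same argument applies to $\sigma_2$.

For a class $Z$, let $e(Z)$ be the sum of the side lengths of its bounding box. The claim gives $\sum_Ze(Z)\le2N$ at each node. If $|Z|\ge4$, then $\sqrt{|Z|}\le e(Z)+1\le2e(Z)$. So the classes at one node with $4\le|Z|\le6s$ contain at most $4N\sqrt{6s}$ points altogether.

The class of $x$ has $N^2$ elements at the root and one at the terminal. Consider the last node of $p_x$ where it has at least four. At most three members of that class leave by the same arc as $x$, since they share its next class. There are at most $N^2/(6s)$ classes with more than $6s$ members at the tail of any arc. Hence this last class has more than $6s$ members for at most $3s\cdot N^2/(6s)=N^2/2$ points $x$. Counting the other points over the at most $s$ nonterminal nodes gives $N^2/2\le4sN\sqrt{6s}$. Thus $s^{3/2}\ge N/20$. \qed

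\subsection{Proof of Theorem~\ref{thm:approx}}\label{pf:approx}

\noindent\emph{Part (a).}
Divide the domain into dyadic cubes of side $b=\Theta(\varepsilon^{1/\alpha})$. On each cube, replace $\Phi$ by a Taylor polynomial $\tilde\Phi$ of degree $\alpha-1$. Choose $b$ so that the error is at most $\varepsilon/2$. The Hessian changes by $O(b^{\alpha-2})$, so it stays negative definite with bounded condition number.

Take $L=\log_2(1/\varepsilon)+O(1)$ so large that rounding to the grid $2^{-L}\Z^{K-1}$ changes each coordinate of $(u,\Phi(u))$ by at most $\varepsilon/2$. Apply Theorem~\ref{thm:main} to the cube scaled by $2^L$, with $Q=I$ and objectives $(2^{-L}x,\tilde\Phi(2^{-L}x))$. The parallel combination of these $b^{-(K-1)}$ networks is $\varepsilon$-valid and has the stated size.

\smallskip\noindent\emph{Part (b).}
Start from $\Phi(u)=-\sum_c(u_c+u_c^2)$, and divide the domain into cubes of side $b$. In each cube of an arbitrary subset, add a scaled copy of a fixed smooth bump, with height $b^\alpha$. For small $b$, this gives $2^{b^{-(K-1)}}$ frontiers of class $C^\alpha$ with uniform bounds.

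Suppose that one network is $2\varepsilon$-valid for two of these functions, $\Phi_1$ and $\Phi_2$. Then each $u$ has some $u'\ge u-4\varepsilon\mathbf1$ with $\Phi_2(u')\ge\Phi_1(u)-4\varepsilon$. Monotonicity and the Lipschitz bound give $\Phi_1\le\Phi_2+O(\varepsilon)$, and symmetrically. If $b^\alpha$ is a sufficiently large constant times $\varepsilon$, this forces $\Phi_1=\Phi_2$.

Now suppose that each of the frontiers has an $\varepsilon$-valid network of size at most $s$. In each network, keep only the arcs on paths with $w(p)\ge y-\varepsilon\mathbf1$ for some frontier point $y$. The network remains $\varepsilon$-valid. Let $\pi_k(v)$ be the largest $k$th weight of a path from node $v$ to the terminal. Replace the weight $w$ of each arc from $v$ to $v'$ by $w+\pi(v')-\pi(v)$.

The new weights are nonpositive, and they sum to $w(p)-\pi(\text{root})$ along a path $p$. The vector $\pi(\text{root})$ is bounded, and every arc lies on a path of bounded weight. So all new weights are bounded by a constant. Add $\pi(\text{root})$ to the arcs of the first layer, which restores the path weights. Then round all arc weights to multiples of $\varepsilon/s$.

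The result is $2\varepsilon$-valid, and there are only $(s/\varepsilon)^{O(s)}$ possible results. Hence $s\log(s/\varepsilon)=\Omega(b^{-(K-1)})$, which proves the bound. \qed

\end{document}
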